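# Outlier detection with SLOPE: false discovery rate control for arbitrary mean shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study outlier detection in high-dimensional linear regression when the individual intercepts are penalized by the sorted-$\ell_1$ norm (SLOPE). Virouleau, Guilloux, Gaïffas and Bogdan proved asymptotic control of the false discovery rate (FDR) for sparse and very large outliers, strongly inflated weights, and effective dimension $d=o(\sqrt n)$. For centered random designs, we prove FDR control with no condition on the outliers.

First, under any centered Gaussian design, a square-root version of the procedure controls the FDR in finite samples. This holds for all dimensions, regression vectors, mean shifts and noise levels. Second, under sub-Gaussian designs with $d=o(n/\log n)$, the original procedure with uninflated Benjamini–Hochberg weights has asymptotically the false discovery proportion of an oracle that knows the regression vector. The order $n/\log n$ is sharp when the regression vector is penalized. Third, for sparse outliers, both procedures reach the exact detection boundary of the Gaussian sequence model.

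## 1. Introduction

A convenient way to fit a regression to contaminated data is to give each observation its own intercept and to penalize these intercepts [17, 19]. One optimization problem then returns both a robust fit and a list of suspicious observations. This list is the outcome of $n$ simultaneous tests, so its quality is naturally measured by the FDR [4].

The sorted-$\ell_1$ penalty was designed for this criterion, and it controls the FDR when the regression vector is known [6]. When that vector is estimated, the residuals are dependent, and all of them are affected by the outliers. Virouleau, Guilloux, Gaïffas and Bogdan [22] obtained a guarantee in this situation. Their argument first shows that every outlier is found, and only then bounds the false discoveries. It therefore says nothing when some outliers are near the noise level. Their simulations suggest that much more is true: the FDR stays controlled with uninflated weights, weak outliers and up to 50% contamination. This paper proves guarantees that cover weak and numerous outliers.

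## 2. Contributions of the paper

We observe $X\in\mathbb R^{n\times p}$, with rows $x_i^\top$, and
$$y=X\beta^\star+\mu^\star+\varepsilon, \tag{2.1}$$
where $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$ is independent of $X$, and $\beta^\star,\mu^\star$ are deterministic. The set of outliers is $S=\operatorname{supp}(\mu^\star)$. We put $s=|S|$ and $n_0=n-s$.

### 2.1. Related works

The closest result is Theorem 4.1 of [22]. Let $k$ be the sparsity of $\beta^\star$. Let $d$ be of order $p$, $k\log p$ or $k\log(ep/k)$, according to whether $\beta$ has no penalty, an $\ell_1$ penalty or a SLOPE penalty. That theorem gives $\limsup\mathrm{FDR}\le q$ and power tending to one when:

- the Benjamini–Hochberg (BH) weights are multiplied by more than $2(4+\sqrt2)$;
- $s\to\infty$, and every outlier exceeds a threshold larger than $23\sigma\sqrt{\log n}$;
- $d\vee s\log(n/s)=o(\sqrt n)$, or $p(p\vee s\log(n/s))=o(n)$ in the unpenalized case.

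Later work on (2.1) has mostly concerned estimation. Adversarial or adaptive outliers are treated in [8, 9, 16, 21]. Huber regression is shown in [10, 11] to remain consistent under dense outliers that are independent of the design. The square-root criterion with two sorted penalties, used below, is due to Minsker, Ndaoud and Wang [16], who study its estimation error.

On the testing side, Kos and Bogdan [14] give asymptotic FDR results for the selection of covariates by SLOPE. Outlier selection with unknown location and scale, without covariates, is studied in [7, 18]. The knockoff method of [23] controls a different error, among the observations declared clean. Bellec and Shen [3] approximate the law of a residual of a regularized M-estimator, whereas we need tail bounds at probabilities of order $1/n$. We know of no earlier FDR guarantee for these convex procedures that holds for all $\mu^\star$.

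### 2.2. Main contributions

For a positive non-increasing sequence $\lambda$, let $J_\lambda(x)=\sum_j\lambda_j|x|_{(j)}$, where $|x|_{(1)}\ge|x|_{(2)}\ge\cdots$. Write $\|\cdot\|$ for the Euclidean norm. Fix $q\in(0,1)$ and a convex penalty $g:\mathbb R^p\to[0,\infty)$.

The first procedure is that of [22], with the weights on $\mu$ used in its experiments:
$$\min_{\beta,\mu}\ \tfrac12\|y-X\beta-\mu\|^2+\sigma g(\beta)+\sigma J_\lambda(\mu),\qquad \lambda_j=\Phi^{-1}\Big(1-\frac{jq}{2n}\Big). \tag{P1}$$
The second does not use $\sigma$:
$$\min_{\beta,\mu}\ \nu\|y-X\beta-\mu\|+g(\beta)+J_\lambda(\mu). \tag{P2}$$
With $H_n=\sum_{j\le n}1/j$, we calibrate (P2) by
$$\lambda_j=\sqrt{2\log\frac{2nH_n}{qj}}\ \vee\ (\log n)^{1/3},\qquad \nu^2=\frac{n-2}{1+8/\lambda_n^2}.$$
In both cases $(\hat\beta,\hat\mu)$ denotes any measurable minimizer, and observation $i$ is declared an outlier when $\hat\mu_i\ne0$. Table 1 summarizes the FDR guarantees.

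*Table 1. Conditions for FDR control.*

| | [22] | (P1), Theorem 4.2 | (P2), Theorem 4.1 |
|---|---|---|---|
| Guarantee | asymptotic | asymptotic | every $n\ge3$ |
| Number of outliers | sparse, diverging | arbitrary | arbitrary |
| Size of outliers | $>23\sigma\sqrt{\log n}$ | arbitrary | arbitrary |
| Effective dimension | $o(\sqrt n)$ | $o(n/\log n)$ | arbitrary |
| Noise level | known | known | unknown |
| Design | fixed, bounded, incoherent | centered sub-Gaussian | centered Gaussian |

In addition, Theorem 4.3 shows that the order $n/\log n$ is sharp for the penalized versions of (P1). Theorem 4.4 lowers the magnitude needed for full power to the optimal $\sigma(\sqrt{2\log(n/s)}+\zeta)$, where $\zeta\to\infty$ arbitrarily slowly.

The main new tool is a sub-Gaussian tail bound for the null coordinates of the dual solution of (P2). It uses only convexity and rotational symmetry. Appendices A and B contain preliminary results, and Appendices C to F contain the proofs.

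## 3. Upper bounds for the estimation of $\beta^\star$ and of the fitted values

This section supports the asymptotic theorems. Theorem 4.1 does not depend on it.

**Assumption 3.1.** The rows $x_i$ are i.i.d. and centered. For a fixed $K$ and all unit vectors $\gamma$,
$$\mathbb E\exp\{(x_i^\top\gamma)^2/K^2\}\le2,\qquad \mathbb E(x_i^\top\gamma)^2\ge K^{-2}.$$
The vector $\beta^\star$ has at most $k\ge1$ nonzero entries. The penalty is $g=A\sqrt n\,J_\omega$, in one of three forms:

- **NO:** $A=0$, $k=p$ and $\omega_j=\sqrt{\log(2p/j)}$;
- **L1:** $A\ge A_0$ and $\omega_j=\sqrt{\log(2p)}$;
- **SL1:** $A\ge A_0$ and $\omega_j=\sqrt{\log(2p/j)}$.

Here $A$ is fixed and $A_0$ is a large constant depending only on $K$ and $q$. The factor $\sqrt n$ appears because the columns are not normalized. Set
$$d_m=\sum_{j\le m}\omega_j^2,\qquad d=d_k,\qquad D=d+\log n,\qquad L=\lceil\log n\rceil .$$
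Thus $d$ has the orders listed in Section 2.1.

**Condition 3.2.** We have $d=o(n)$. Moreover:

- for (P1), $\liminf n^{-1}\#\{i:|\mu_i^\star|\le M\sigma\}>0$ for some fixed $M$;
- for (P2), $s\le n\exp\{-(\log n)^{2/3}\}$.

For (P1), this allows any fixed proportion of outliers smaller than one.

**Theorem 3.3.** *Under Assumption 3.1 and Condition 3.2, for either procedure, there are a constant $C$ and events $\mathcal E$ with $\mathbb P(\mathcal E)\to1$ such that the following holds. On $\mathcal E$,*
$$\|\hat\beta-\beta^\star\|^2\le C\sigma^2D/n .$$
*Put $a=C(\sqrt{d/n}+d\sqrt{\log n}/n+n^{-1/5})$. For every set $I$ with $|I|\le L$ and all $t_i\ge0$, which may depend on $\varepsilon$,*
$$\mathbb P\Big(\mathcal E,\ |x_i^\top(\hat\beta-\beta^\star)|\ge\sigma at_i\ \text{for all } i\in I\ \Big|\ \varepsilon\Big)\le\prod_{i\in I}3e^{-t_i^2}. \tag{3.1}$$

The proof is in Appendix C. The first bound is a counterpart of [10, 11] for sorted penalties. Testing relies on (3.1): even where the noise is extreme, the errors in the fitted values obey the tail bounds of small independent Gaussian variables.

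## 4. FDR control and power for the selection of the support of $\mu^\star$

With $\hat S=\operatorname{supp}(\hat\mu)$, the false discovery proportion, the FDR and the power are
$$\mathrm{FDP}(\hat\mu)=\frac{|\hat S\setminus S|}{|\hat S|\vee1},\qquad \mathrm{FDR}(\hat\mu)=\mathbb E\,\mathrm{FDP}(\hat\mu),\qquad \Pi(\hat\mu)=\frac{\mathbb E|\hat S\cap S|}{s}.$$

**Theorem 4.1.** *Let $n\ge3$ and $p\ge1$. Let the rows of $X$ be i.i.d. $\mathcal N(0,\Sigma)$, with $\Sigma$ arbitrary. For every convex $g\ge0$, every $\sigma$, every $\beta^\star\in\mathbb R^p$ and every $\mu^\star\in\mathbb R^n$, any solution of (P2) satisfies*
$$\mathrm{FDR}(\hat\mu)\le q\,n_0/n .$$

The proof, in Appendix D, uses only that $(OX,O\varepsilon)$ has the law of $(X,\varepsilon)$ for every orthogonal $O$. It also allows $g$ to depend on $X^\top X$, so the columns may be normalized. A poor penalty or a dense $\beta^\star$ can reduce the power, but cannot invalidate the FDR bound.

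We compare (P1) with the oracle
$$\mu^\circ=\arg\min_\mu\ \tfrac12\|y-X\beta^\star-\mu\|^2+\sigma J_\lambda(\mu),$$
which satisfies $\mathrm{FDR}(\mu^\circ)\le qn_0/n$ by [6, Theorem 1.1].

**Theorem 4.2.** *Under Assumption 3.1, suppose that $d\log n=o(n)$. Then (P1) satisfies*
$$\sup_{\mu^\star\in\mathbb R^n}\mathbb E\big|\mathrm{FDP}(\hat\mu)-\mathrm{FDP}(\mu^\circ)\big|\to0 .$$
*In particular, $\mathrm{FDR}(\hat\mu)\le qn_0/n+o(1)$ uniformly in $\mu^\star$. If $|\hat S|\to\infty$ in probability, then $\mathrm{FDP}(\hat\mu)-qn_0/n\to0$ in probability.*

The proof is in Appendix E. The next result shows that shrinkage of $\beta$ destroys this property just beyond the stated range.

**Theorem 4.3.** *Under Assumption 3.1 with Gaussian rows and penalty L1 or SL1, suppose that $d=o(n)$ and $d\log n/n\to\infty$. If $\mu^\star=0$ and $\beta^\star$ has $k$ entries equal to $\sigma$, then (P1) satisfies $\mathrm{FDR}(\hat\mu)\to1$.*

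We turn to the power.

**Theorem 4.4.** *Consider either procedure under Assumption 3.1 and Condition 3.2. Suppose that $d\sqrt{\log n}=o(n)$, $s\ge1$, and*
$$\min_{i\in S}|\mu_i^\star|\ge\sigma\big(\sqrt{2\log(n/s)}+\zeta\big). \tag{4.1}$$
*If $\zeta\to\infty$, then $\Pi(\hat\mu)\to1$. If $\zeta\in\mathbb R$ is fixed and $s=o(n)$, then $\liminf\Pi(\hat\mu)\ge\Phi(\zeta)$. For (P2), both statements also hold with $q=1/\log n$.*

Theorems 4.3 and 4.4 are proved in Appendix F.

The boundary (4.1) is optimal. Consider the Gaussian sequence model, which corresponds to known $\beta^\star$ and $\sigma$, with $s\to\infty$ and $n/s\to\infty$. By [1, Theorem 1], the minimax value of $\mathrm{FDR}+1-\Pi$ over (4.1) tends to $1-\Phi(\zeta)$. For Gaussian designs and under the conditions of Theorem 4.4, (P2) with $q=1/\log n$ attains this value without knowing $\beta^\star$, $\sigma$, $k$ or $s$. This includes the range $n/\log n\ll d\ll n/\sqrt{\log n}$, where (P1) can fail.

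**Remark 4.5.** Our results concern random designs, so they do not contain the fixed-design statement of [22]. Some such restriction is necessary for uniformity in $\mu^\star$. Suppose that a fixed design has a column $x$ with no zero entry, such as an intercept. The shifts $(Mx_i\mathbf 1_{i\in S})_i$ and $(-Mx_i\mathbf 1_{i\notin S})_i$ give the same law of $y$ once one regression coefficient is adjusted, and their null sets are complementary. A procedure with FDR at most $q$ under both therefore makes a discovery with probability at most $2q$, however large $M$ is.

## 5. Conclusion

Under centered random designs, FDR control for outlier detection with SLOPE requires neither sparse nor large outliers. The penalized quadratic procedure is valid up to the sharp order $n/\log n$ of the effective dimension. The square-root procedure is valid in finite samples and in every dimension under Gaussian designs, and it is asymptotically minimax in the regime of Theorem 4.4. We do not know whether the unpenalized version of (P1) remains valid for $p\gg n/\log n$, nor whether the factor $H_n$ can be removed from (P2).

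## Appendix A. Technical inequalities

Outside Appendix D, we take $\sigma=1$ by scaling and write $w=\mu^\star+\varepsilon$. Constants $c,C>0$ do not depend on $n$, and $n$ is large.

Let $\Lambda_m=\sum_{j\le m}\lambda_j$. The dual unit ball of $J_\lambda$ is [6]
$$\mathcal C_\lambda=\Big\{\psi:\ \sum_{j\in T}|\psi_j|\le\Lambda_{|T|}\ \text{for all }T\Big\},$$
and $\partial J_\lambda(\mu)=\{\psi\in\mathcal C_\lambda:\langle\psi,\mu\rangle=J_\lambda(\mu)\}$. The next facts are standard.

**Lemma A.1.** *Let $\psi\in\partial J_\lambda(\mu)$, $T=\operatorname{supp}(\mu)$ and $r=|T|$.*

1. *We have $\sum_{j\in T}\operatorname{sign}(\mu_j)\psi_j=\Lambda_r$. Moreover $\operatorname{sign}(\mu_j)\psi_j\ge\lambda_r$ on $T$, and $|\psi_j|\le\lambda_{r+1}$ off $T$.*
2. *Let $z=\psi+\mu$. Then $r$ is the smallest maximizer of $\Gamma_z(m)=\sum_{j\le m}(|z|_{(j)}-\lambda_j)$ over $0\le m\le n$. If $r\ge1$, then $T=\{j:|z_j|>\lambda_r\}$.*

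*Proof.* For small $|t|$ we have $J_\lambda(\mu+t\operatorname{sign}\mu)=J_\lambda(\mu)+t\Lambda_r$, which gives the equality. The constraints for $T\setminus\{j\}$ and $T\cup\{j\}$ give the two inequalities, and hence the description of $T$. Finally, for any set $T'$, we have $\sum_{T'}|z_j|-\Lambda_{|T'|}\le\sum_{T'}|\mu_j|$, with equality at $T'=T$. ∎

**Lemma A.2** (from [2, Lemma A.1]). *If $\beta^\star$ has at most $k$ nonzero entries, then for all $b$,*
$$J_\omega(\beta^\star)-J_\omega(\beta^\star+b)\le2\sqrt d\,\|b\|-J_\omega(b).$$

**Lemma A.3.** *Let $F_i(t)=\mathbb P(|w_i|>t)$, let $f_i$ be the density of $|w_i|$, and let $\bar\Phi=1-\Phi$. On $[0,\infty)$, the ratio $F_i/\bar\Phi$ is nondecreasing and $f_i(t)\le(t+1)F_i(t)$. If $0<a(t+1)\le1$, then*
$$\mathbb E\,e^{-(|w_i|-t)^2/a^2}\le Ca(t+1)F_i(t).$$

*Proof.* The ratio $f_i(t)/\Phi'(t)$ is proportional to $\cosh(\mu_i^\star t)$, so it is nondecreasing. This gives the first claim, and also $f_i/F_i\le\Phi'/\bar\Phi\le t+1$. Hence $f_i(t+x)\le(t+1+|x|)e^{(t+1)|x|}F_i(t)$ for $x\ge-t$. Integrate against $e^{-x^2/a^2}$. ∎

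## Appendix B. Results related to sub-Gaussian matrices

Suppose that Assumption 3.1 holds and $d=o(n)$. Put $h=(nD)^{1/4}$, so that $\sqrt D\ll h\ll\sqrt n$, and define
$$N(\gamma)=J_\omega(\gamma)+\sqrt{\log n}\,\|\gamma\|,\qquad \mathcal K=\{\gamma:J_\omega(\gamma)\le h\|\gamma\|\}.$$
Let $X^I$ be the matrix $X$ with the rows in $I$ set to zero. The first lemma is a variant of a bound in [2].

**Lemma B.1.** *Let $\xi\in\mathbb R^p$ satisfy $\mathbb E\exp(\langle\xi,\gamma\rangle^2/K^2)\le2$ for all unit $\gamma$, and let $t\ge1$. With probability at least $1-e^{-t}$,*
$$|\langle\xi,\gamma\rangle|\le CK\big(J_\omega(\gamma)+\sqrt t\,\|\gamma\|\big)\quad\text{for all }\gamma .$$

*Proof.* Take a union bound over supports and over $1/2$-nets of their unit spheres. With the stated probability, $\sum_{j\le m}|\xi|_{(j)}^2\le CK^2(m\log(2p/m)+t)$ for all $m$. Let $m_0$ be the largest $m$ with $m\log(2p/m)<t$, or zero if there is none. The $m_0$ largest entries have norm at most $CK\sqrt t$, and $|\xi|_{(j)}\le CK\omega_j$ for $j>m_0$. ∎

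**Lemma B.2.** *Let $\psi^0\in\mathbb R^n$ and $G\subset\{1,\dots,n\}$ be functions of $\varepsilon$, with $\|\psi^0\|^2\le2n\log(e/q)$ and $\|\psi^0\|_\infty\le\lambda_1$. There are constants $C_1(K,q)$ and $c_0(K)$ such that the following holds with probability tending to one. For all $\gamma$ and all $|I|\le L$,*
$$\begin{gathered}|\langle\psi^0,X^I\gamma\rangle|\vee|\langle\varepsilon,X\gamma\rangle|\le C_1\sqrt n\,N(\gamma),\qquad \max_i|x_i^\top\gamma|\le C_1N(\gamma),\\ \|X^I\gamma\|\le C_1\big(\sqrt n\,\|\gamma\|+J_\omega(\gamma)\big).\end{gathered} \tag{B.1}$$
*Uniformly in $\gamma\in\mathcal K$,*
$$\#\{j\in G:\operatorname{sign}(w_j)\,x_j^\top\gamma\ge c_0\|\gamma\|\}\ge c_0|G|-o(n). \tag{B.2}$$

*Proof.* Condition on $\varepsilon$, with $\|\varepsilon\|^2\le2n$. For a unit vector $u$, the vector $X^\top u$ is sub-Gaussian with constant $CK$. Apply Lemma B.1 with $t=2\log n$ to $X^\top\psi^0$, to $X^\top\varepsilon$ and to each $x_i$. Zeroing the rows in $I$ changes $\langle\psi^0,X\gamma\rangle$ by at most $CL\lambda_1N(\gamma)=o(\sqrt n)N(\gamma)$. For the last bound in (B.1), apply the lemma with $t=3n$ to $X^\top u$, for $u$ in a $1/2$-net of the unit sphere.

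For (B.2) we use the small-ball method [15]. For unit $\gamma$, the variable $\pm x_j^\top\gamma$ is centered, with variance bounded below and fourth moment bounded above. Its positive part therefore has mean at least $c$. The Paley–Zygmund inequality gives $\mathbb P(\pm x_j^\top\gamma\ge2c_0)\ge c_0$.

Choose a Lipschitz function $\chi$ with $\mathbf 1_{[2c_0,\infty)}\le\chi\le\mathbf 1_{[c_0,\infty)}$. Consider the deviation of $\sum_{j\in G}\chi(\operatorname{sign}(w_j)x_j^\top\gamma)$ from its mean. By symmetrization, contraction and Lemma B.1, its supremum over unit $\gamma\in\mathcal K$ has expectation at most $C\sqrt n\,h=o(n)$. Markov's inequality concludes. ∎

## Appendix C. Proof of Theorem 3.3

Let $\mathcal L(z)$ be the minimum over $\mu$ of $\frac12\|z-\mu\|^2+J_\lambda(\mu)$ for (P1), and of $\nu\|z-\mu\|+J_\lambda(\mu)$ for (P2). It is convex. For any minimizer $\mu$ and any $\psi\in\partial\mathcal L(z)$,
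$$z=v\psi+\mu,\qquad\psi\in\partial J_\lambda(\mu).$$
For (P1), $v=1$ and $\|\psi\|^2\le\|\lambda\|^2\le2n\log(e/q)$. For (P2), $v=\|z-\mu\|/\nu$ and $\|\psi\|\le\nu$, with equality if $v>0$. By Lemma A.1, $v|\psi_j|\le|z_j|$, and $\mu_j\ne0$ implies $|\psi_j|\ge\lambda_n$.

Fix $\psi^0\in\partial\mathcal L(w)$ and $G_0=\{j:|w_j|\le\lambda_n/4\}$. We work on the event where:

- Lemma B.2 holds for $G=G_0$ and for $G=\{1,\dots,n\}$;
- $|G_0|\ge cn$ and $\|\varepsilon\|^2\le n+n^{2/3}$;
- for (P2), $\sum_{j\notin S}(2|\varepsilon_j|\wedge\lambda_n)^2\ge3n$.

By Condition 3.2, its probability tends to one.

**Step 1: curvature.** Call $z$ *near* if $\|z-w\|\le h$. We claim that $v\in[1/2,2]$ for near $z$. Only (P2) needs an argument. If $v<1/2$, then $|\psi_j|\ge2|z_j|\wedge\lambda_n$ for all $j$. This gives $\|\psi\|\ge\sqrt{3n}-2h>\nu$, a contradiction. The upper bound follows from
$$v^2(\nu^2-s\lambda_1^2)\le\sum_{j\notin S}z_j^2 . \tag{C.1}$$

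For near $z,z'$, monotonicity of $\partial J_\lambda$ gives
$$\langle\psi-\psi',z-z'\rangle\ge\langle\psi-\psi',v\psi-v'\psi'\rangle=\tfrac{v+v'}2\|\psi-\psi'\|^2\ge\tfrac12\|\psi-\psi'\|^2. \tag{C.2}$$
Suppose in addition that $z=w-X^Ib$ and $z'=w-X^{I'}b'$, with $|I|,|I'|\le L$, and that $\gamma=b/v-b'/v'$ lies in $\mathcal K$. All but $o(n)$ indices $j\in G_0$ lie outside $I\cup I'$ and satisfy $|z_j|\vee|z_j'|<\lambda_n/2$. At these indices $\mu_j=\mu_j'=0$, so
$$\psi_j-\psi_j'=(1/v-1/v')w_j-x_j^\top\gamma .$$
Apply (B.2) to $\gamma$ or $-\gamma$. For at least $cn$ of these indices, the two terms do not have opposite signs and $|x_j^\top\gamma|\ge c_0\|\gamma\|$. Therefore
$$\langle\psi-\psi',z-z'\rangle\ge cn\|\gamma\|^2 . \tag{C.3}$$

**Step 2: estimation.** For $|I|\le L$, let $b^I$ minimize $\mathcal L(w-X^Ib)+g(\beta^\star+b)$, with $b^\emptyset=\hat\beta-\beta^\star$. Put $z^I=w-X^Ib^I$. Optimality provides $\psi^I\in\partial\mathcal L(z^I)$ with $(X^I)^\top\psi^I\in\partial g(\beta^\star+b^I)$. Let $v^I$ be the associated scale. For $I\neq\emptyset$, choose all these objects as measurable functions of $(w,X^I)$. We drop the superscript from $b,z,\psi$ in Steps 2 and 3.

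By monotonicity, (B.1) and Lemma A.2,
$$0\le\langle\psi^0-\psi,X^Ib\rangle\le C_1\sqrt n\,N(b)+A\sqrt n\big(2\sqrt d\,\|b\|-J_\omega(b)\big).$$
If $A\ge2C_1$, it follows that
$$J_\omega(b)\le5\sqrt D\,\|b\|,\qquad\langle\psi^0-\psi,X^Ib\rangle\le C\sqrt{nD}\,\|b\|. \tag{C.4}$$
In case NO the same bounds hold, because $J_\omega(b)\le\sqrt d\|b\|$. Note that (C.4) uses only (B.1), and no condition on $\mu^\star$.

Suppose that $\|b\|>M_0\sqrt{D/n}$ for a constant $M_0$. Choose $t\in(0,1)$ with $t\|b\|=M_0\sqrt{D/n}$. The point $w-tX^Ib$ is near; let $\psi_t$ be a subgradient there. By (C.3) and monotonicity along the segment,
$$cnt\|b\|^2\le\langle\psi^0-\psi_t,X^Ib\rangle\le\langle\psi^0-\psi,X^Ib\rangle\le C\sqrt{nD}\,\|b\| .$$
This is impossible if $M_0>C/c$. Hence
$$\|b\|\le C\sqrt{D/n},\qquad\|X^Ib\|\le C\sqrt D . \tag{C.5}$$
This proves the first claim of the theorem and shows that $z$ is near.

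**Step 3: sparsity.** In cases L1 and SL1, let $u=\operatorname{sign}(\beta^\star+b)$, and suppose that it has $m\ge1$ nonzero entries. By (C.2), $\|\psi-\psi^0\|\le2\|X^Ib\|$. Lemma A.1 for $J_\omega$, together with (B.1), gives
$$A\sqrt n\,J_\omega(u)=\langle\psi,X^Iu\rangle\le C_1\sqrt n\big(J_\omega(u)+\sqrt{m\log n}\big)+2C_1\|X^Ib\|\big(\sqrt{nm}+J_\omega(u)\big).$$
For both weight sequences, $J_\omega(u)\ge m\omega_m\ge\sqrt{md_m/3}$. Since $\|X^Ib\|=o(\sqrt n)$, we obtain
$$A\sqrt{d_m}\le7C_1\big(\sqrt{\log n}+2\|X^Ib\|\big). \tag{C.6}$$
Thus $d_m\le CD$. The map $m\mapsto d_m$ is subadditive. So every linear combination $\gamma$ of $b^\emptyset$ and $b^I$ satisfies $N(\gamma)\le C\sqrt D\|\gamma\|$, and in particular
$$\gamma\in\mathcal K,\qquad\max_i|x_i^\top\gamma|\le C\sqrt D\,\|\gamma\|. \tag{C.7}$$
In case NO, (C.7) holds for all $\gamma$.

**Step 4: leaving rows out.** This step adapts the leave-one-out method of [12, 13]. Put $\theta^I=b^I/v^I$, with $\theta^I=0$ if $v^I=0$. No superscript now means $I=\emptyset$. Monotonicity of $\partial g$ gives $\langle X^\top\psi-(X^I)^\top\psi^I,b-b^I\rangle\ge0$. Adding this quantity to $\langle\psi-\psi^I,z-z^I\rangle$ shows that
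$$\langle\psi-\psi^I,z-z^I\rangle\le\sum_{i\in I}\big(\psi_i^I\,x_i^\top b-\psi_i\,x_i^\top b^I\big).$$
By (C.3),
$$cn\|\theta-\theta^I\|^2\le2\lambda_1\sum_{i\in I}\big(|x_i^\top\theta|+|x_i^\top\theta^I|\big). \tag{C.8}$$

First take $I=\{i\}$ and $\delta=|x_i^\top(\theta-\theta^{\{i\}})|$. By (C.7) and (C.8), $\delta^2\le C(\lambda_1D/n)(\delta+2|x_i^\top\theta^{\{i\}}|)$. Hence $\delta\le C\lambda_1D/n+|x_i^\top\theta^{\{i\}}|$.

For general $I$, each term in the sum in (C.8) is at most $CD/\sqrt n\le C\sqrt n$. Thus $\|\theta-\theta^I\|\le Cn^{-1/4}(\log n)^{3/4}$. For $i\in I$, the vector $\theta^{\{i\}}-\theta^I$ is independent of $x_i$. There are at most $(n+1)^{L+1}$ pairs $(i,I)$. So, with probability tending to one, all of them satisfy
$$|x_i^\top(\theta^{\{i\}}-\theta^I)|\le C\log n\,\|\theta^{\{i\}}-\theta^I\|\le n^{-1/5}.$$
Let $\mathcal E$ be the intersection of this event with the previous one. On $\mathcal E$, for $i\in I$,
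$$|x_i^\top b|\le4|x_i^\top\theta^I|+C\lambda_1D/n+4n^{-1/5},\qquad\|\theta^I\|\le C\sqrt{D/n}.$$

Take the constant in $a$ large. If $t_i>1$, the inequality $|x_i^\top b|\ge at_i$ then forces $|x_i^\top\theta^I|>Kt_i\|\theta^I\|$. Given $(w,X^I)$, these latter events are independent, with probabilities at most $2e^{-t_i^2}$. Indices with $t_i\le1$ may be discarded, since then $3e^{-t_i^2}\ge1$. This proves (3.1). ∎

## Appendix D. Proof of Theorem 4.1

Define the upper semicontinuous concave function
$$f(\psi)=\langle\psi,\mu^\star\rangle+\inf_\beta\big\{\langle\psi,\varepsilon+X(\beta^\star-\beta)\rangle+g(\beta)\big\}\quad\text{for }\|\psi\|\le\nu,$$
and put $f(\psi)=-\infty$ otherwise. The value $f(0)$ is finite. For $\psi\in\mathcal C_\lambda$,
$$f(\psi)\le\nu\|y-X\hat\beta-\hat\mu\|+g(\hat\beta)+\langle\psi,\hat\mu\rangle\le\nu\|y-X\hat\beta-\hat\mu\|+g(\hat\beta)+J_\lambda(\hat\mu).$$
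The optimality conditions of (P2) provide a $\psi$ for which both inequalities are equalities. So every maximizer of $f$ on $\mathcal C_\lambda$ belongs to $\partial J_\lambda(\hat\mu)$. Let $\hat\psi$ be the maximizer of least norm.

**Lemma D.1.** *If $\mu_i^\star=0$, then $\mathbb P(|\hat\psi_i|\ge t)\le2e^{-t^2/2}$ for all $t>0$.*

The theorem follows from this lemma by the argument of Benjamini and Yekutieli [5]. For $i\notin S$, the variable $P_i=2e^{-\hat\psi_i^2/2}$ is stochastically at least uniform. If $i\in\hat S$ and $|\hat S|=r$, Lemma A.1 gives $|\hat\psi_i|\ge\lambda_r$, so $P_i\le qr/(nH_n)$. Hence
$$\mathbb E\frac{\mathbf 1\{i\in\hat S\}}{|\hat S|\vee1}\le\mathbb E\frac{\mathbf 1\{P_i\le q/H_n\}}{\lceil nH_nP_i/q\rceil}\le\sum_{r=1}^n\frac1r\cdot\frac q{nH_n}=\frac qn .$$
The second inequality holds because its integrand is non-increasing in $P_i$. Summing over $i\notin S$ gives the result.

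*Proof of Lemma D.1.* We make two reductions. First, replace $f$ by $f-\eta\|\cdot\|^2$ with $\eta>0$. The new function has a unique maximizer on every closed convex set containing $0$. Its maximizer on $\mathcal C_\lambda$ tends to the least-norm maximizer of the old function as $\eta\downarrow0$. Second, for fixed $\eta$ this maximizer is Lipschitz in $\mu^\star$, so we may assume that $\mu_j^\star\ne0$ for all $j\ne i$. The tail bound passes to both limits by Fatou's lemma and continuity of the bound in $t$. We keep the notation $f,\hat\psi$. Since $|\hat\psi_i|\le\lambda_1$, we may also assume $t\le\lambda_1$.

**Step 1: freeing coordinate $i$.** Let $\mathcal B$ be the set of vectors that belong to $\mathcal C_\lambda$ once their $i$th coordinate is replaced by $t$. It is closed and convex, and it contains $0$. Let $\phi$ maximize $f$ on $\mathcal B$. We claim that
$$|\hat\psi_i|\ge t\ \Longrightarrow\ |\phi_i|\ge t . \tag{D.1}$$
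Indeed, $\mathcal C_\lambda$ is stable under sign changes and under decreasing the absolute value of a coordinate. If $|\phi_i|<t\le|\hat\psi_i|$, then $\hat\psi\in\mathcal B$ and $\phi\in\mathcal C_\lambda$. Uniqueness gives $\phi=\hat\psi$, a contradiction.

**Step 2: local rotational invariance.** Fix distinct $j,l\ne i$, and put
$$u_{jl}=\mu_l^\star e_j-\mu_j^\star e_l,\qquad\mathcal U=\{\psi:|\psi_j|<\lambda_n,\ |\psi_l|<\lambda_n\}.$$
Let $\mathcal B'$ be the set of vectors that belong to $\mathcal B$ once coordinates $j$ and $l$ are set to zero. Let $\phi'$ maximize $f$ on $\mathcal B'$.

Since $\Lambda_{m+1}-\Lambda_m\ge\lambda_n$, we have $\mathcal B\cap\mathcal U=\mathcal B'\cap\mathcal U$. The set $\mathcal U$ is open, and a local maximum of a concave function is global. So if either $\phi$ or $\phi'$ lies in $\mathcal U$, then $\phi=\phi'$.

The set $\mathcal B'$ puts no constraint on coordinates $i,j,l$, and both $e_i$ and $u_{jl}$ are orthogonal to $\mu^\star$. A rotation $O$ of the plane spanned by $e_i$ and $u_{jl}$ therefore preserves $\mathcal B'$ and fixes $\mu^\star$. Replacing $(X,\varepsilon)$ by $(OX,O\varepsilon)$ replaces $\phi'$ by $O\phi'$. Thus $O\phi'$ has the law of $\phi'$.

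Let $\Psi$ be $C^1$ near the ball of radius $\nu$. Differentiating $\mathbb E\Psi(O\phi')$ in the angle gives the following identity with $\phi'$ in place of $\phi$:
$$\mathbb E\big[\langle u_{jl},\phi\rangle\,\partial_i\Psi(\phi)\big]=\mathbb E\big[\phi_i\,\langle u_{jl},\nabla\Psi(\phi)\rangle\big]. \tag{D.2}$$
If $\nabla\Psi$ vanishes outside $\mathcal U$, then (D.2) holds for $\phi$ itself.

**Step 3: a Stein identity.** Put $\alpha=\pi/(2\lambda_n)$ and $\chi(x)=\cos^2(\alpha x)\mathbf 1\{|x|<\lambda_n\}$. This function is $C^1$, and for all $x$,
$$\chi(x)\ge1-\alpha^2x^2,\qquad|\chi'(x)|\le2\alpha^2|x|\sqrt{\chi(x)}. \tag{D.3}$$
From now on, sums run over indices different from $i$. Define
$$\chi_j=\chi(\psi_j),\qquad\Delta=\sum_j\chi_j\mu_j^{\star2},\qquad\kappa=\frac1\Delta\sum_j\chi_j\mu_j^\star\psi_j,\qquad\rho_j=\psi_j-\kappa\mu_j^\star .$$
We have $\Delta>0$ on the ball, because $\nu^2<(n-1)\lambda_n^2$. Consider the vector field
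$$W(\psi)=\sum_{j<l}\frac{\chi_j\chi_l\langle u_{jl},\psi\rangle}{\Delta}\,u_{jl}.$$
Expanding shows that $W_i=0$ and $W_j=\chi_j\rho_j$ for $j\neq i$. For $\theta\ge0$, apply (D.2) to $\Psi=\sinh(\theta\psi_i)\chi_j\chi_l\langle u_{jl},\psi\rangle/\Delta$, whose gradient vanishes outside $\mathcal U$. Summing over $j<l$ gives
$$\theta\,\mathbb E\big[\cosh(\theta\phi_i)\langle W(\phi),\phi\rangle\big]=\mathbb E\big[\phi_i\sinh(\theta\phi_i)\operatorname{div}W(\phi)\big]. \tag{D.4}$$

**Step 4: pointwise bounds.** Let $\|\psi\|\le\nu$. The $\rho_j$ are weighted least-squares residuals, so
$$\langle W,\psi\rangle=\sum_j\chi_j\rho_j^2\le\sum_j\chi_j\psi_j^2\le\nu^2 .$$
Put $\pi_j=\chi_j\mu_j^{\star2}/\Delta$. These numbers are nonnegative and sum to one. Since $\partial_j\kappa=\mu_j^\star(\chi_j+\chi'(\psi_j)\rho_j)/\Delta$, we have
$$\operatorname{div}W=\sum_j(1-\pi_j)\big(\chi_j+\chi'(\psi_j)\rho_j\big).$$
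By (D.3) and the Cauchy–Schwarz inequality,
$$\operatorname{div}W\ge(n-1-\alpha^2\nu^2)-1-2\alpha^2\nu\Big(\sum_j\chi_j\rho_j^2\Big)^{1/2}\ge n-2-3\alpha^2\nu^2\ge\nu^2 .$$
The last step uses $3\alpha^2\le8/\lambda_n^2$ and the definition of $\nu$.

Let $\mathcal M(\theta)=\mathbb E\cosh(\theta\phi_i)$. Inserting the two bounds in (D.4) gives $\mathcal M'(\theta)\le\theta\mathcal M(\theta)$, so $\mathcal M(\theta)\le e^{\theta^2/2}$. By (D.1) and Markov's inequality,
$$\mathbb P(|\hat\psi_i|\ge t)\le\mathcal M(t)/\cosh(t^2)\le2e^{-t^2/2}.\qquad∎$$

## Appendix E. Proof of Theorem 4.2

It suffices to prove convergence in probability along an arbitrary sequence of vectors $\mu^\star$, and we may pass to subsequences. Put $b=\hat\beta-\beta^\star$ and $z=w-Xb$. Then $\hat\mu$ and $\mu^\circ$ are the images of $z$ and $w$ under the proximal map of $J_\lambda$. Let $R_z$ and $R_w$ be their support sizes. We may assume that $n_0/n\to\pi_0$, and that $n^{-1}\#\{i:|\mu_i^\star|\le M\}$ converges for every integer $M$.

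**Step 1: almost all shifts are large.** Suppose that all these last limits are zero. Then $n_0=o(n)$, and $\#\{j:|w_j|\le M\}=o_P(n)$ for each $M$. By (C.4), $b\in\mathcal K$. Apply (B.2) to $-b$ with $G=\{1,\dots,n\}$. At least $c_0n-o_P(n)$ indices then satisfy $|z_j|\ge|w_j|>M$.

An unselected index has $z_j=\psi_j$, and $\|\psi\|^2\le Cn$. So at most $Cn/M^2$ of these indices are unselected. For large $M$, this gives $R_z\ge c_0n/2$ with probability tending to one. The same holds for $R_w$. Both false discovery proportions therefore tend to zero, as does $qn_0/n$.

We may now assume Condition 3.2. Theorem 3.3 applies, and $a\lambda_1\to0$ because $d\log n=o(n)$.

**Step 2: few observations cross a threshold.** For a deterministic set $B$, let $M_r(B)$ count the indices $i\in B$ with $\big||w_i|-\lambda_r\big|\le|x_i^\top b|$. Only for such indices can the events $|w_i|>\lambda_r$ and $|z_i|>\lambda_r$ differ. Combine (3.1), Lemma A.3 and the independence of the $w_i$. With $\eta=Ca\lambda_1\to0$, we get
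$$\mathbb E\Big[\mathbf 1_{\mathcal E}\binom{M_r(B)}l\Big]\le\frac1{l!}\Big(\eta\sum_{i\in B}F_i(\lambda_r)\Big)^l,\qquad1\le l\le L. \tag{E.1}$$

Suppose that $\sum_{i\in B}F_i(\lambda_r)\le Cr$ for all $r$. Fix $\kappa>0$ and take $l=\lceil\kappa r\rceil\wedge L$. Markov's inequality gives $\mathbb P(\mathcal E,M_r(B)\ge\kappa r)\le(Ce\eta/\kappa)^l$. The sum of these bounds over $r\le n$ tends to zero, so
$$\max_{r\le n}M_r(B)/r=o_P(1). \tag{E.2}$$
This applies to $B=S^c$, where $F_i(\lambda_r)=qr/n$.

Let $V(r)=\#\{i\notin S:|w_i|>\lambda_r\}$. By Lemma A.1 and (E.2), each of the two false discovery proportions equals $V(R)/R+o_P(1)$ when its support size $R$ is positive.

As in [20], $V(r)/r$ is a reverse martingale. It has mean $qn_0/n$ and variance at most $1/r$. Doob's inequalities give
$$\mathbb P\Big(\max_r\frac{V(r)}r>\kappa\Big)\le\frac{qn_0}{\kappa n},\qquad\mathbb E\max_{r\ge r_0}\Big(\frac{V(r)}r-\frac{qn_0}n\Big)^2\le\frac4{r_0}.$$
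The first bound settles the case $\pi_0=0$. The second proves the last assertion of the theorem, and the same assertion for $\mu^\circ$.

Assume now that $\pi_0>0$. It remains to show that either $R_z$ and $R_w$ both diverge in probability, or the two supports agree with probability tending to one.

**Step 3: the expected number of exceedances.** Let $U_r=\{i:|w_i|>\lambda_r\}$, $m(r)=\mathbb E|U_r|$ and $M_r=M_r(\{1,\dots,n\})$. By Lemma A.3, $m(r)/r$ is non-increasing.

If $m(1)\to\infty$, then $|U_1|/m(1)\to1$ in probability, and $M_1=o_P(m(1))$ by (E.1). Every coordinate above $\lambda_1$ is selected, so $R_z$ and $R_w$ diverge.

Otherwise we may assume that $m(r)\le Cr$ for all $r$, and that $m(r)\to m_\infty(r)$ for each fixed $r$. Then (E.2) holds for the full index set. For fixed $r$, (E.1) and (3.1) give
$$\mathbb P\big(U_r=\{i:|z_i|>\lambda_r\}\big)\to1,\qquad|U_r|=O_P(1),\qquad\max_{i\in U_r}|z_i-w_i|=O_P(a). \tag{E.3}$$

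**Step 4: the case $m_\infty(r_*)<r_*$ for some $r_*$.** For some $\kappa>0$ we have $m(r)\le(1-2\kappa)r$ for all $r\ge r_*$. On the event $\max_rM_r/r\le\kappa$, either equality $R_z=r$ or $R_w=r$ forces $|U_r|\ge(1-\kappa)r$. By Chernoff's bound this has probability at most $e^{-cr}$ for $r\ge r_*$. Hence $R_z$ and $R_w$ are tight.

Choose $r_1$, and then $r_2$, so that $R_z\vee R_w\le r_1\le|U_{r_2}|$ with probability as close to one as desired. This is possible because $\pi_0>0$. On this event, (E.3) gives
$$\max_{r\le r_1}|\Gamma_z(r)-\Gamma_w(r)|=O_P(a).$$

We now rule out near ties. For $r<r'\le r_1$, the difference $\Gamma_w(r')-\Gamma_w(r)$ equals $\sum_{i\in T}|w_i|-(\Lambda_{r'}-\Lambda_r)$ for some $T\subset U_{r_2}$ of size $r'-r$. By Lemma A.3, $f_i(x)\le(x+1)F_i(\lambda_{r_2})$ for $x\ge\lambda_{r_2}$. Integrating one coordinate first, we get for fixed $T$ and $\delta\le1$
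$$\mathbb P\Big(T\subset U_{r_2},\ \Big|\sum_{i\in T}|w_i|-\Lambda_{r'}+\Lambda_r\Big|\le\delta\Big)\le Cr_1\delta\lambda_1\prod_{i\in T}F_i(\lambda_{r_2}).$$
The sum over $T,r,r'$ is $O(\delta\lambda_1)$, since $m(r_2)$ is bounded. Take $\delta=\sqrt{a/\lambda_1}$, so that $\delta\lambda_1\to0$ and $a/\delta\to0$. Lemma A.1 then gives $R_z=R_w$ with probability tending to one. By (E.3), the supports also agree.

**Step 5: the case $m_\infty(r)\ge r$ for all $r$.** We show that both support sizes diverge. Fix $r_0$. For $r\ge2$ and $x\in\mathbb R^n$, define
$$Y_r(x)=\lambda_1\sum_i\big(|x_i|\wedge\lambda_1-\lambda_r\big)_+ .$$
For fixed $j\le r$ we have $\lambda_1(\lambda_j-\lambda_r)\to\log(r/j)$. In particular $Y_r(\lambda)$ is bounded for fixed $r$.

Every $\psi\in\mathcal C_\lambda$ satisfies $Y_r(\psi)\le Y_r(\lambda)$, and $z$ differs from such a vector in $R_z$ coordinates. Thus $R_z\le r_0$ implies $Y_r(z)\le Y_r(\lambda)+r_0\log r+o(1)$. The same holds for $w$. On the other hand, Lemma A.3 gives
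$$\mathbb EY_r(w)=\lambda_1\int_{\lambda_r}^{\lambda_1}\sum_iF_i(x)\,dx\ge\frac{m(r)}r\,\lambda_1\int_{\lambda_r}^{\lambda_1}\frac{2n\bar\Phi(x)}q\,dx\ge\frac{m(r)}rY_r(\lambda),$$
because $2n\bar\Phi(x)/q\ge\#\{j:\lambda_j>x\}$. Also $Y_r(z)-Y_r(w)=o_P(1)$ by (E.3). So for fixed $r$, outside an event of vanishing probability,
$$R_z\wedge R_w\le r_0\ \Longrightarrow\ Y_r(w)-\mathbb EY_r(w)\le r_0\log r+1 . \tag{E.4}$$

For fixed $r$ and large $n$, the following hold with constants independent of $r$.

- The summands of $Y_r(w)$ are independent and lie in $[0,2\log r]$.
- $\mathbb EY_r(w)\le Cr$. Indeed, $\sum_iF_i(x)\le m(1)\,2n\bar\Phi(x)/q$ for $x\le\lambda_1$, and $\int_t^\infty\bar\Phi\le\bar\Phi(t)/t$.
- $\operatorname{Var}Y_r(w)\ge cr$. Indeed, each null summand is zero with probability $1-o(1)$, and is at least $1/2$ with probability at least $q\lfloor r/2\rfloor/n$.

The first two facts give $|\operatorname{Cov}(Y_r(w),Y_{r'}(w))|\le Cr\log r'$ for $r<r'$.

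Fix an integer $J$. Let $\ell_n\to\infty$ slowly enough that (E.4) and these bounds hold for $r=\ell_n,\ell_n^2,\dots,\ell_n^J$. The correlations between the corresponding $J$ sums tend to zero. By Lindeberg's theorem, the standardized sums converge jointly to $\mathcal N(0,I_J)$. Since $(r_0\log r+1)/\sqrt r\to0$, (E.4) gives
$$\limsup\mathbb P(R_z\wedge R_w\le r_0)\le2^{-J}.$$
As $J$ and $r_0$ are arbitrary, both support sizes diverge. ∎

## Appendix F. Proofs of Theorems 4.3 and 4.4

As before, $b=\hat\beta-\beta^\star$ and $z=w-Xb$.

### F.1. Proof of Theorem 4.3

Work on $\mathcal E$. Since $\|b\|\to0$, the vector $\hat\beta$ has at least $k$ nonzero entries. As $d\gg\log n$, (C.6) gives $\|Xb\|\ge A\sqrt d/(15C_1)$. By (B.2), $\|Xb\|\ge c\sqrt n\|b\|$. Together with (B.1) and (C.4), this gives
$$|\langle\varepsilon,Xb\rangle|\le6C_1\sqrt{nD}\,\|b\|\le C_2\sqrt d\,\|Xb\|,$$
where $C_2$ depends only on $K$ and $q$. If $A_0$ is large enough, then $\|z\|^2\ge\|\varepsilon\|^2+2d$. Since $d\gg\sqrt n$, we have $\|z\|^2\ge n+d$ with probability tending to one.

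Let $\tilde z$ be the unique residual vector of $\min_\beta\frac12\|y-X\beta\|^2+g(\beta)$. Its law is rotation invariant. If $\hat\mu=0$, then $z=\tilde z$ and $\|z\|_\infty\le\lambda_1$. Let $Z\sim\mathcal N(0,I_n)$ and $t=\lambda_1(1-d/(3n))$. Since $\|Z\|^2=n+o_P(d)$,
$$\mathbb P(\hat\mu=0)\le\mathbb P\Big(\frac{\|Z\|_\infty}{\|Z\|}\le\frac{\lambda_1}{\sqrt{n+d}}\Big)+o(1)\le e^{-2n\bar\Phi(t)}+o(1).$$
The Gaussian hazard rate at $x$ is at least $x$. Hence $2n\bar\Phi(t)\ge q\exp\{t\lambda_1d/(3n)\}\to\infty$. Therefore $\mathrm{FDR}(\hat\mu)=\mathbb P(\hat\mu\ne0)\to1$. ∎

### F.2. Proof of Theorem 4.4

Write $z=v\psi+\hat\mu$ as in Appendix C. For (P1), $v=1$. For (P2), on $\mathcal E$, the bounds (B.1), (C.4) and (C.5) give
$$\sum_{j\notin S}z_j^2\le\|\varepsilon-Xb\|^2\le n+n^{2/3}+CD .$$
Moreover $\nu^2-s\lambda_1^2\ge n(1-C(\log n)^{-2/3})$. By (C.1), $v\le1+o((\log n)^{-1/2})$.

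Fix $\kappa\in(0,1)$. Put $\tau=\sqrt{2\log(n/s)}$, $l=\lceil\kappa s\rceil$ and $\bar\lambda=\Lambda_l/l$. For $j\le s$ we have $\lambda_j^2\le2\log(Qn/j)$, where $Q=1/q$ for (P1) and $Q=2H_n/q$ for (P2). In the latter case we use $\tau\ge(\log n)^{1/3}$, which follows from Condition 3.2. Averaging gives
$$\bar\lambda^2\le\tau^2+2\log(eQ/\kappa).$$
Thus $v\bar\lambda\le\tau+O(1)$ on $\mathcal E$, and $v\bar\lambda\le\tau+o(1)$ if $s=o(n)$.

Since $\psi\in\mathcal C_\lambda$, at most $l-1<\kappa s$ coordinates satisfy $|\psi_i|>\bar\lambda$. So fewer than $\kappa s$ indices with $|z_i|>v\bar\lambda$ are unselected, and
$$\Pi(\hat\mu)\ge\frac1s\sum_{i\in S}\mathbb P(|z_i|>v\bar\lambda)-\kappa .$$
Here $a\to0$, so (3.1) gives $z_i=\mu_i^\star+\varepsilon_i+o_P(1)$ uniformly in $i$. Both claims follow from (4.1) by letting $n\to\infty$ and then $\kappa\downarrow0$.

For (P2), we always have $\|\psi\|\le\sqrt n$, so the constants in Appendices B and C can be taken independent of $q$. The level then enters only through the bounds $\lambda_1=O(\sqrt{\log n})$ and $\log Q=O(\log\log n)$. Both remain true for $q=1/\log n$. ∎
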